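# Approximating the consecutive ones problem within a constant factor, up to a small fraction of the ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let opt be the least number of entries that must be switched to turn a 0/1-matrix with $N$ ones into a consecutive ones matrix. For every fixed $\varepsilon>0$ we give a polynomial algorithm that uses at most $5000\,\mathrm{opt}+\varepsilon N$ switches, whatever the density of the matrix. The factor drops to 2 if the nonzero row sums differ by at most a fixed factor. We also show that the facets of the consecutive ones polytope supported on a fixed number of rows and columns determine opt up to an additive error $\varepsilon N$ and a factor depending only on $\varepsilon$.

*Keywords:* Consecutive ones problem; Approximation algorithms; Polytopes; Facets

## 1. Introduction

A 0/1-matrix is *C1P* if its columns can be arranged so that the ones of every row form an interval. The *consecutive ones problem* asks for the least number $\mathrm{opt}(A)$ of entries of a given matrix $A\in\{0,1\}^{m\times n}$ that must be switched to obtain a C1P matrix. It is the unit cost case of the weighted consecutive ones problem, which is NP-hard [7] and models the correction of errors in physical mapping [9]. We write $N$ for the number of ones of $A$, so $\mathrm{opt}(A)\le N$.

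Oswald and Reinelt [14] solved the weighted problem in linear time for a fixed number of rows or columns. They also showed that the associated polytope then has polynomially many facets. In this paper we ask how much can be achieved for matrices of arbitrary size by working with pieces of fixed complexity. For unit costs and every fixed $\varepsilon>0$ we obtain two answers.

First, a C1P matrix at distance at most $5000\,\mathrm{opt}(A)+\varepsilon N$ can be found in polynomial time (Theorem 3). The factor depends neither on $A$ nor on $\varepsilon$. So for every fixed error rate, that is, on matrices with $\mathrm{opt}(A)\ge\varepsilon N$, the problem can be approximated within one absolute constant.

Second, if $\mathrm{opt}(A)>\varepsilon N$, then $A$ contains $\Omega_\varepsilon(N)$ disjoint obstructions of bounded size (Theorem 2). Hence facets with a fixed number of rows and columns already give a lower bound proportional to $N$.

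Both results have an additive error. We do not obtain a constant ratio for matrices with $\mathrm{opt}(A)=o(N)$.

It matters that the error is measured against $N$. Removal lemmas for matrices [1,2] measure it against $mn$, and say nothing once $N\le\varepsilon mn$. Partition methods for sparse graphs [6] need bounded degrees. The approximation algorithms in [12] delete whole rows or columns. For switching entries of unrestricted matrices we know of no published guarantee whose factor is independent of both size and density. The difficulty is that rows can have many different lengths, and a single wrong entry can interfere with all of them.

Several ideas come from earlier work. DeHaan and Lee [11] showed that an interval graph has bounded rank-width after deleting a small fraction of its edges. Our Lemma 5 is in the same spirit, but here the structure has to be recovered from corrupted data. Cohen-Addad et al. [10] solved the levels of a hierarchical clustering problem separately and then merged them. We follow this plan with a different merging argument. We also use ball growing [5], expansion moves [8] and exhaustive sampling [3].

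## 2. The consecutive ones polytope

Let $V$ be the set of columns of $A=(a_{iv})$ and let $S_i=\{v\in V\mid a_{iv}=1\}$. We call $|S_i|$ the *length* of row $i$ and ignore rows of length zero. For a set $Z$ of positions let $Z_i=\{v\mid (i,v)\in Z\}$. Intervals may be empty, $\triangle$ is the symmetric difference, and $[\cdot]$ is the truth value of a statement.

The polytope $P_{\mathrm{C1}}^{m,n}$ is the convex hull of the C1P matrices of size $m\times n$. On the unit cube, $\sum_{i,v}|x_{iv}-a_{iv}|$ is an affine function of $x$. Its minimum over $P_{\mathrm{C1}}^{m,n}$ is $\mathrm{opt}(A)$.

**Definition 1.** Let $\mathrm{lp}_K(A)$ be the minimum of this function over all $x$ such that every submatrix of $x$ with at most $K$ rows and at most $K$ columns lies in the consecutive ones polytope of its size.

For fixed $K$ this is a linear program of polynomial size. A facet-defining inequality remains facet-defining when it is padded with zero coefficients [13,14]. So all constraints can be chosen to define facets of $P_{\mathrm{C1}}^{m,n}$.

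**Definition 2.** A set $F$ of positions is a *conflict* if no C1P matrix agrees with $A$ on $F$.

**Lemma 1.** *If $A$ has $\nu$ pairwise disjoint conflicts of size at most $K$, then $\nu\le\mathrm{lp}_K(A)\le\mathrm{opt}(A)$.*

**Proof.** A conflict $F$ of size at most $K$ lies in a submatrix with at most $K$ rows and columns. No C1P matrix of that size agrees with $A$ on $F$, since it could be padded with zeros. Hence every feasible $x$ satisfies $\sum_{(i,v)\in F}|x_{iv}-a_{iv}|\ge1$. Summing gives the first inequality. The second holds because C1P matrices are feasible. □

**Example 1.** Let $K\ge2$ and let $A$ be the edge-vertex incidence matrix of a disjoint union of cycles of length $K+1$. Any $K$ rows form a C1P matrix, so $\mathrm{lp}_K(A)=0$. But $\mathrm{opt}(A)=N/(2K+2)$. Thus an upper bound on opt in terms of $\mathrm{lp}_K$ must contain an additive term.

## 3. Levels and layouts

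We first separate the rows by length. Fix an integer $q\ge20$ and put $k=q^{4q}$. Every row length lies in one of the ranges $[q^{4j},q^{4j+4})$, $j\ge0$. Choose $\rho\in\{0,\dots,q-1\}$ such that the rows with $j\equiv\rho\pmod q$ contain as few ones as possible. We delete these rows and make them zero rows of the final solution. This costs at most $N/q$ switches.

Put
$$p_t=q^{4\rho+2}k^t,\qquad \alpha_t=q^2p_{t-1},\qquad \beta_t=p_t/q^2 .$$
Every remaining row $i$ has a unique *level* $t=t(i)\ge0$ with $\alpha_t\le|S_i|<\beta_t$. Note that
$$\beta_t\le k\alpha_t,\qquad \alpha_{t+1}=q^4\beta_t. \tag{1}$$
Let $N_t$ be the number of ones in the rows of level $t$.

**Definition 3.** A *block* $Q$ of level $t$ consists of

- a linearly ordered set $V(Q)$ of columns,
- a set $R(Q)$ of rows of level $t$,
- an interval $I_i$ of $V(Q)$ for every $i\in R(Q)$,
- a *label* $\ell^Q$, which assigns a value $\ell^Q_h\in\{0,1\}$ to every row $h$ of level greater than $t$.

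A *layout* of level $t$ is a family of such blocks with pairwise disjoint column sets and pairwise disjoint row sets. A row in no block has $I_i=\emptyset$.

A layout describes a C1P matrix on the rows of its level. The label of a block predicts which longer rows contain it. Blocks of different levels may overlap arbitrarily.

**Definition 4.** Given a layout for every level, a position $(h,v)$ is *faulty* if $a_{hv}\ne[v\in I_h]$, or if $v$ lies in a block $Q$ of level less than $t(h)$ with $a_{hv}\ne\ell^Q_h$.

Layouts can be merged with a loss that does not depend on the number of levels.

**Theorem 1.** *Given a layout for every level, with set $Y$ of faulty positions, one can construct in polynomial time a C1P matrix that differs from the remaining rows of $A$ in at most $9|Y|$ entries.*

**Proof.** We build successively coarser partitions $\mathcal P_{-1},\mathcal P_0,\dots$ of $V$ into linearly ordered *pieces*. The pieces of $\mathcal P_{-1}$ are the single columns.

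A piece $P\in\mathcal P_{t-1}$ *belongs to* a block $Q$ of level $t$ if $|P\cap V(Q)|\ge\frac23|P|$. There is at most one such block. If there is one, we choose a representative in $P\cap V(Q)$, as specified below. The pieces belonging to $Q$ are concatenated in the order of their representatives. They form a new piece with *source* $Q$. All other pieces pass unchanged to $\mathcal P_t$. At least two thirds of a piece with source $Q$ lie in $V(Q)$.

For $i\in R(Q)$ let $I_i'$ be the union of the pieces that belong to $Q$ and have their representative in $I_i$. For a row in no block let $I'_i=\emptyset$. The set $I_i'$ is an interval of the new piece, and later steps only concatenate pieces. So the sets $I_i'$ are the rows of a C1P matrix.

Fix a row $h$ of level $t$. Call a piece $P$ of $\mathcal P_{-1},\dots,\mathcal P_{t-1}$ *spoilt* if $|P\cap Y_h|\ge|P|/3$, and let $B_h$ be the union of the spoilt pieces. The maximal spoilt pieces are disjoint and every column of $Y_h$ is a spoilt piece. Hence
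$$Y_h\subseteq B_h,\qquad |B_h|\le3|Y_h|.$$

Let the *value* of a piece with source $Q$ be $\ell^Q_h$, and let the value of an initial piece $\{v\}$ be $a_{hv}$. We claim that for $v\notin B_h$ all pieces of $\mathcal P_{-1},\dots,\mathcal P_{t-1}$ containing $v$ have value $a_{hv}$.

We use induction. Let $P\ni v$ have this value and belong to a block $Q$ of level less than $t$. If $P$ is initial, then $\ell^Q_h=a_{hv}$, because $(h,v)$ is not faulty. Otherwise $P$ has a source $Q'$, and at least a third of $P$ lies in $V(Q)\cap V(Q')$. Since $P$ is not spoilt, one such column $u$ is outside $Y_h$. Then $\ell^Q_h=a_{hu}=\ell^{Q'}_h=a_{hv}$. This proves the claim.

Now let $P\in\mathcal P_{t-1}$ and $y=|P\cap I_h|$. By the claim, $[v\in I_h]=a_{hv}$ is constant on $P\setminus B_h$. Therefore
$$\min(y,|P|-y)\le|P\cap B_h| .$$
We compare $I_h'$ and $I_h$ on $P$. If $P$ does not belong to a block containing row $h$, then $y<\frac23|P|$, and the two sets differ in $y\le2\min(y,|P|-y)$ columns. Otherwise let $Q$ be that block and let $z=|P\cap V(Q)|\ge\frac23|P|$. For a uniformly random representative the expected difference is
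$$\frac yz(|P|-y)+\Big(1-\frac yz\Big)y\le\frac52\min(y,|P|-y).$$
For each piece we choose the representative that minimizes the total difference over the rows of level $t$. Then $\sum_h|I_h'\triangle I_h|\le\frac52\sum_h|B_h|\le\frac{15}2|Y|$. Adding $\sum_h|S_h\triangle I_h|\le|Y|$ completes the proof. □

## 4. Facets with a fixed number of rows and columns

We now show that a matrix with few small conflicts has good layouts. Put
$$r=q^3,\qquad M=(100rkq)^2,\qquad K=(M+3)^2,\qquad \eta=\frac1{2qk(M+1)}.$$
In the next two lemmas $Z$ is a set of positions such that

(a) every conflict of size at most $K$ meets $Z$, and

(b) $|Z_i|\le\eta|S_i|$ for every row $i$.

Let $T_i=S_i\setminus Z_i$, so that $|T_i|\ge|S_i|/2$. Fix a level $t$ and write $\alpha=\alpha_t$ and $\beta=\beta_t$. A *chain* of length $j\ge 1$ joining columns $u_0$ and $u_j$ consists of rows $i_1,\dots,i_j$ of level $t$ and columns $u_0,\dots,u_j$ with $u_{s-1},u_s\in T_{i_s}$ for all $s$.

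**Lemma 2.** *A set $X$ of columns has at most $24r\beta$ elements in each of the following cases.*

(i) *Some column $o$ is joined to every $v\in X$ by a chain of length at most $2r$.*

(ii) *There is a row $h$ with $X\subseteq T_h$ such that every $v\in X$ is joined to a column outside $S_h\cup Z_h$ by a chain of length at most $2r$.*

**Proof.** Fix such a chain for every $v\in X$. Let $U(v)$ be the union of the sets $S_i\cup Z_i$ over its rows. Then $v\in U(v)$ and $|U(v)|\le4r\beta$.

Suppose $|X|>24r\beta$, and draw $v_1,v_2,v_3$ independently and uniformly from $X$. Each of the six events $v_j\in U(v_{j'})$, $j\ne j'$, has probability less than $1/6$. So we can choose three columns for which none of them occurs.

For each of the three chains take the positions $(i_s,u_{s-1})$ and $(i_s,u_s)$, which hold ones. Also take the positions of its rows in the other two chosen columns, which hold zeros. In case (ii) add the positions of row $h$ at both ends of each chain. This gives at most $24r+6\le K$ positions, all outside $Z$. By (a), some C1P matrix agrees with $A$ on them.

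Order the columns of this matrix so that its rows are intervals, say with $v_1<v_2<v_3$. The union of the rows of the $j$th chain is an interval $H_j$. It contains $v_j$ and neither of the other two chosen columns.

In case (i), $H_1$ and $H_3$ lie on different sides of $v_2$, although both contain $o$. In case (ii), $H_2$ lies between $v_1$ and $v_3$ and hence inside row $h$, although it contains a zero of that row. Both are contradictions. □

**Lemma 3.** *There is a layout of level $t$ with $\sum_{t(i)=t}|S_i\triangle I_i|\le4N_t/q$ and the following property. For every row $h$ of higher level, at most $24r\beta$ columns $v\notin Z_h$ lie in a block $Q$ with $a_{hv}\ne\ell^Q_h$.*

**Proof.** We first form clusters of rows. Initially all rows of level $t$ are available. While some row is available, choose a column $o$ that lies in the largest number $d$ of sets $T_i$ of available rows. Let $R_1$ be the set of these $d$ rows. Recursively, let $V_j=\bigcup_{i\in R_j}T_i$, and let $R_{j+1}$ consist of the available rows $i$ for which $T_i$ meets $V_j$. Put $m_j=\sum_{i\in R_j}|T_i|$.

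We have $m_1\ge d\alpha/2$. By Lemma 2(i), $m_{r+1}\le d|V_{r+1}|\le24r\beta d$. Since $q\ge20$,
$$m_{r+1}/m_1\le48rk<2^{q^2}\le(1+1/q)^r .$$
So $m_{j+1}\le(1+1/q)m_j$ for some $j\le r$. We make $(R_j,V_j)$ a *cluster*, leave the rows of $R_{j+1}\setminus R_j$ without a block, and declare all rows of $R_{j+1}$ unavailable.

The clusters have disjoint column sets, each of size at most $24r\beta$. Any two columns of a cluster are joined by a chain of length at most $2r$. The rows left without a block contain at most $2N_t/q$ ones in total.

Next we turn a cluster $(R,W)$ into a block. Choose a maximal set $R'\subseteq R$ with $|T_i\triangle T_{i'}|>\alpha/q$ for all distinct $i,i'\in R'$. Take $R''\subseteq R'$ of size $\min(|R'|,M+1)$, and obtain $W'$ from $W$ by removing the sets $Z_i$, $i\in R''$. By (1), this removes at most $(M+1)\eta\beta\le\alpha/(2q)$ columns.

The submatrix on $R''\times W'$ avoids $Z$. By Tucker's theorem [16], a minimal matrix that is not C1P has at most two more columns than rows. So (a) and the choice of $K$ imply that this submatrix is C1P.

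Order $W'$ accordingly and write each row as an interval $(x,y]$ with $0\le x\le y\le24r\beta$. Any two of these intervals differ in more than $\alpha/(2q)$ columns. So no two of the points $(x,y)$ lie in the same square of a grid of mesh $\alpha/(4q)$. Hence $|R''|\le(96rkq+1)^2\le M$, and therefore $R''=R'$.

The block $Q$ has the rows $R$ and the ordered column set $W'$. For $i\in R$ choose $i'\in R'$ with $|T_i\triangle T_{i'}|\le\alpha/q$, and put $I_i=T_{i'}\cap W'$. Then
$$|S_i\triangle I_i|\le|Z_i|+\frac\alpha q+\frac{\alpha}{2q}\le\frac{2|S_i|}q .$$
This proves the first assertion.

Finally, put $\ell^Q_h=0$ if $V(Q)$ contains a column outside $S_h\cup Z_h$, and $\ell^Q_h=1$ otherwise. A column $v\in V(Q)\setminus Z_h$ can disagree with the label only if $\ell_h^Q=0$ and $v\in T_h$. The set of these columns, taken over all blocks, satisfies Lemma 2(ii). □

**Theorem 2.** *For every $0<\varepsilon\le1$ there are $K$ and $\delta>0$ such that every matrix $A$ with $N$ ones and $\mathrm{opt}(A)>\varepsilon N$ has more than $\delta N$ pairwise disjoint conflicts of size at most $K$. Both $K$ and $1/\delta$ are at most $(2/\varepsilon)^{O(1/\varepsilon)}$.*

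**Proof.** Let $q=\lceil500/\varepsilon\rceil$, take $K$ and $\eta$ as above, and put $\delta=\eta/(Kq)$. Suppose that a maximal family of disjoint conflicts of size at most $K$ has at most $\delta N$ members. Its union $Z$ satisfies (a).

The rows violating (b) contain at most $|Z|/\eta\le N/q$ ones. We delete them, form the levels, and apply Lemma 3 to every level.

For a row $h$, the labels cause at most
$$\sum_{t<t(h)}24r\beta_t\le48r\alpha_{t(h)}/q^4\le48|S_h|/q$$
faulty positions outside $Z$. So there are at most $\eta N+4N/q+48N/q\le53N/q$ faulty positions. Counting both kinds of deleted rows, Theorem 1 gives
$$\mathrm{opt}(A)\le2N/q+9\cdot53N/q\le\varepsilon N,$$
a contradiction. □

**Corollary 1.** *With $K$ and $\delta$ as in Theorem 2, every matrix $A$ satisfies*
$$\mathrm{lp}_K(A)\le\mathrm{opt}(A)\le\mathrm{lp}_K(A)/\delta+\varepsilon N .$$

**Proof.** If $\mathrm{opt}(A)>\varepsilon N$, then Lemma 1 and Theorem 2 give $\mathrm{opt}(A)\le N<\mathrm{lp}_K(A)/\delta$. □

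## 5. Polynomial approximability

The factor in Corollary 1 depends on $\varepsilon$. To obtain an absolute factor, we compare our layouts directly with an optimum solution. In the following lemmas only the rows that have a level are considered.

**Lemma 4.** *Let $g\ge0$ be a function on a finite ordered set and let $c>0$. The union of all intervals $J$ with $\sum_{v\in J}g(v)\ge c|J|$ has at most $(2/c)\sum_vg(v)$ elements.*

**Proof.** A minimal subfamily with the same union covers every element at most twice. Sum the hypothesis over this subfamily. □

**Lemma 5.** *There are an order of $V$, partitions $\Pi_{-1},\Pi_0,\dots$ of $V$ into intervals, and an interval $J_i$ for every row, with the following properties.*

(i) *$\Pi_{-1}$ consists of single columns. For $t\ge0$, a class of $\Pi_t$ has at most $p_t$ columns and is a union of at most $k$ classes of $\Pi_{t-1}$.*

(ii) *If $t(i)=t$, then $J_i$ is a union of classes of $\Pi_{t-1}$ and lies within one class of $\Pi_t$.*

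(iii) *$\sum_i|S_i\triangle J_i|\le\mathrm{opt}(A)+N/q$.*

**Proof.** Take an optimum solution with rows $J_i^0$, and number the columns so that these rows are intervals. A row could be replaced by zeros, so $|S_i\triangle J_i^0|\le|S_i|$ and $|J_i^0|\le2|S_i|$.

Let $L$ be the highest level and draw $s$ uniformly from $\{0,\dots,p_L-1\}$. For $t\ge0$, let $\Pi_t$ group the columns $v$ by the value of $\lfloor(v+s)/p_t\rfloor$. Since $p_0\le k$ and $p_t=kp_{t-1}$, (i) holds.

For a row of level $t$, the interval $J_i^0$ meets more than one class of $\Pi_t$ with probability at most $2/q^2$. In that case put $J_i=\emptyset$, at cost $|S_i|$. Otherwise let $J_i$ be the union of the classes of $\Pi_{t-1}$ contained in $J_i^0$. This loses no column if $t=0$, and at most $2p_{t-1}\le2|S_i|/q^2$ columns if $t\ge1$. The expected increase in cost is at most $4N/q^2$, so some $s$ satisfies (iii). □

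We fix these objects for the analysis and write
$$E_i=S_i\triangle J_i,\qquad D=\sum_i|E_i|.$$
Call row $i$ *accurate* if $|E_i|\le|S_i|/24$. The inaccurate rows contain at most $24D$ ones. For an accurate row, the uniform distributions on $S_i$ and $J_i$ have total variation distance at most $1/24$. Hence, for every $f:V\to[0,1]$,
$$|\mathrm{avg}_{S_i}f-\mathrm{avg}_{J_i}f|\le1/24. \tag{2}$$

One wrong entry of a long row may contradict a label on every lower level. We must avoid paying for it on each of them. For $t(i)<t(h)$ let
$$\mu_{hi}=|S_h\cap S_i|/|S_i| .$$

**Definition 5.** Positions $(i,v)$ and $(h,v)$ with $t(i)<t(h)$ *clash* if $a_{iv}=1$ and $|a_{hv}-\mu_{hi}|>1/6$.

The algorithm computes a maximal matching in the graph of clashes. From now on $Z$ denotes the set of matched positions. No two positions outside $Z$ clash.

**Lemma 6.** $|Z|\le80D$.

**Proof.** It suffices to find a vertex cover of size at most $40D$. Take all ones of inaccurate rows. For every row $h$, also take the positions $(h,v)$ such that $v$ lies in an interval $J$ with $|J\cap E_h|\ge|J|/8$. By Lemma 4 there are at most $16|E_h|$ of them, and they include all $(h,v)$ with $v\in E_h$.

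Suppose that $(i,v)$ and $(h,v)$ clash and neither has been taken. Then $i$ is accurate, $v\in J_i$ and $a_{hv}=[v\in J_h]$. By Lemma 5(ii), membership in $J_h$ is constant on $J_i$. By (2), the average of row $h$ over $J_i$ differs from $a_{hv}$ by more than $1/6-1/24=1/8$. So $|J_i\cap E_h|>|J_i|/8$ and $(h,v)$ has been taken, a contradiction. □

Every row $i$ of level $t$ defines a label $\ell^{(i)}$ by $\ell^{(i)}_h=[\mu_{hi}\ge1/2]$. Let $\Lambda_t$ be the set of these labels. For a label $\ell$ of level $t$ put
$$w(v,\ell)=|\{h\mid t(h)>t,\ (h,v)\notin Z,\ a_{hv}\ne\ell_h\}| .$$
The *cost* of a layout $\mathcal X$ of level $t$ is $\mathrm{sw}(\mathcal X)+\mathrm{lab}(\mathcal X)$, where
$$\mathrm{sw}(\mathcal X)=\sum_{t(i)=t}|S_i\triangle I_i|,\qquad \mathrm{lab}(\mathcal X)=\sum_{Q\in\mathcal X}\ \sum_{v\in V(Q)}w(v,\ell^Q).$$

**Definition 6.** A block $Q$ of level $t$ is *simple* if $1\le|V(Q)|\le p_t$, its label is in $\Lambda_t$, and $V(Q)$ is divided into $k$ consecutive, possibly empty *cells* such that every $I_i$ is a union of consecutive cells.

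Up to duplicates, a simple block is a C1P matrix with a fixed number of columns.

**Lemma 7.** *There are layouts $\mathcal X_t^*$ of simple blocks with $\sum_t\mathrm{sw}(\mathcal X_t^*)\le104D$ and $\sum_t\mathrm{lab}(\mathcal X_t^*)\le256D$.*

**Proof.** For a class $B$ of $\Pi_t$ we form a block $Q$ as follows. Its rows are the accurate rows of level $t$ with $J_i\subseteq B$. Its columns are those $v\in B$ for which some row $i(v)\in R(Q)$ satisfies
$$v\in S_{i(v)}\cap J_{i(v)},\qquad (i(v),v)\notin Z .$$
Put $I_i=J_i\cap V(Q)$, take the cells from $\Pi_{t-1}$, and omit blocks without columns.

An accurate row has $|S_i\triangle I_i|\le|E_i|+|Z_i|$, and an inaccurate row has $|S_i\triangle I_i|=|S_i|\le24|E_i|$. With Lemma 6 this gives the first bound.

For each block draw $u$ uniformly from $V(Q)$ and use the label $\ell^{(i(u))}$. We bound the expected contribution of a fixed row $h$ to the label costs of all lower levels.

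Let $f(v)=a_{hv}$, and obtain $f_t$ by averaging $f$ over each class of $\Pi_t$. Thus $f_{-1}=f$. The differences $f_{t-1}-f_t$ are pairwise orthogonal, and $J_h$ is a union of classes of $\Pi_{t(h)-1}$. Therefore, in the Euclidean norm,
$$\sum_{0\le t<t(h)}\|f_{t-1}-f_t\|^2=\|f-f_{t(h)-1}\|^2\le\|f-\mathbf 1_{J_h}\|^2=|E_h|. \tag{3}$$

Let $t<t(h)$. Call a column $v$ of a block of level $t$ *deviant* if
$$|\mathrm{avg}_{J_{i(v)}}f-f_t(v)|\ge1/8 .$$
The interval $J=J_{i(v)}$ is a union of classes of $\Pi_{t-1}$, and $f_t$ is constant on it. So for deviant $v$ we have $|\mathrm{avg}_J(f_{t-1}-f_t)|\ge1/8$, and hence $\sum_J(f_{t-1}-f_t)^2\ge|J|/64$. By Lemma 4, level $t$ has at most $128\|f_{t-1}-f_t\|^2$ deviant columns.

Suppose that $h$ contributes to $w(v,\ell^{(i(u))})$. The positions $(h,v)$ and $(i(v),v)$ are outside $Z$, so $|a_{hv}-\mu_{h,i(v)}|\le1/6$. On the other hand, $|a_{hv}-\mu_{h,i(u)}|\ge1/2$. By (2), the averages of $f$ over $J_{i(v)}$ and $J_{i(u)}$ differ by at least $1/3-1/12=1/4$. Since $f_t(u)=f_t(v)$, one of $u$ and $v$ is deviant.

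The expected contribution of $h$ to a block is therefore at most twice the number of deviant columns in it. By (3), its expected contribution over all levels is at most $256|E_h|$. Summing over $h$ shows that some choice of labels satisfies the second bound. □

The levels can now be optimized independently.

**Lemma 8.** *For fixed $q$ and any level $t$, one can compute in polynomial time a layout whose cost is at most*
$$2\,\mathrm{sw}(\mathcal X^*)+\mathrm{lab}(\mathcal X^*)+16N_t/q$$
*for every layout $\mathcal X^*$ of simple blocks of level $t$.*

**Proof.** All rows in this proof have level $t$. We use local search, starting from the empty layout, whose cost is $N_t$. A move either deletes one row or column from its block, or *inserts* a new block after deleting its rows and columns from the old blocks. We make a move whenever it lowers the cost, so there are at most $N_t$ moves. The blocks tried for insertion form a polynomial list of *candidates*, described below.

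Let $x_{iv}=[v\in I_i]$ be the matrix of the current layout $\mathcal X$. It has at most $2N_t$ ones. Let $w(v)$ be the current label cost of $v$, which is zero if $v$ is in no block. Setting $x_{iv}$ to zero changes the cost by $g_{iv}=x_{iv}(2a_{iv}-1)$.

Consider a block with column set $U$, label $\ell$ and cell indices $c:U\to\{1,\dots,k\}$. Each row chooses an *option*. This is either "out" or an interval $\omega$ of $\{1,\dots,k\}$, and there are at most $k^2$ such intervals. Inserting the block changes the cost by
$$\sum_{v\in U}\Big(w(v,\ell)-w(v)+\sum_ig_{iv}\Big)+\sum_i\phi_i(\omega_i), \tag{4}$$
where $\omega_i$ is the option of row $i$, $\phi_i(\text{out})=0$, and
$$\phi_i(\omega)=\sum_{v\in V}g_{iv}+|c^{-1}(\omega)|-\sum_{v\in U}\big(g_{iv}+2a_{iv}[c(v)\in\omega]\big). \tag{5}$$

To produce the candidates, enumerate a label in $\Lambda_t$, the sizes of the $k$ cells, and a sequence of $k^3$ columns with cell indices. For each such guess proceed as follows.

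1. Estimate the last sum in (5) by $|U|$ times its average term on the guessed sequence. The guess determines $|U|$ and the other terms of (5). Call the resulting estimate $\hat\phi_i(\omega)$.
2. Put $\theta=\alpha_t/q=qp_t/k$. Each row chooses an option minimizing $\tilde\phi_i$, where $\tilde\phi_i(\text{out})=0$ and $\tilde\phi_i(\omega)=\hat\phi_i(\omega)+\theta$.
3. With these options fixed, (4) is a sum of independent terms for the columns. Each column chooses the best cell or stays outside the block.

A candidate need not be simple. We now compare the candidates with a given simple block $Q$. Guess its label and cell sizes correctly. Draw the sequence independently and uniformly from $U=V(Q)$, with the correct cell indices.

Let $n_i(Q)$ be the number of $v\in U$ with $a_{iv}=1$ or $x_{iv}=1$. The last sum in (5) has at most $n_i(Q)$ nonzero terms, each of absolute value at most 3. So $\hat\phi_i(\omega)$ is unbiased and has variance at most $9p_tn_i(Q)/k^3$. For $\xi_i=\max_\omega|\hat\phi_i(\omega)-\phi_i(\omega)|$ we obtain
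$$\mathbb E\,\xi_i^2\le9p_tn_i(Q)/k .$$

Put $\zeta_i=\max(\xi_i-\theta,0)$, and note that $\zeta_i\le\xi_i^2/(4\theta)$. Every option satisfies $\phi_i\le\tilde\phi_i+\zeta_i$. Moreover, $\tilde\phi_i(\omega)\le\phi_i(\omega)+2\theta+\zeta_i$ for intervals $\omega$, while $\tilde\phi_i(\text{out})=\phi_i(\text{out})$. So the option chosen in step 2 is worse than the option of row $i$ in $Q$ by at most $2\theta[i\in R(Q)]+2\zeta_i$.

Step 3 does at least as well as using the columns and cells of $Q$. Taking expectations, we find a candidate whose change in cost exceeds that of $Q$ by at most
$$2\theta|R(Q)|+\frac9{2q}\sum_in_i(Q). \tag{6}$$
The blocks of $\mathcal X^*$ have disjoint rows and disjoint columns, and $\theta\le|S_i|/q$. So the sum of (6) over these blocks is at most
$$\frac{2N_t}q+\frac9{2q}\cdot3N_t\le\frac{16N_t}q .$$

Let $\mathcal X$ now be the final layout. Consider separately the insertion of each block of $\mathcal X^*$, and the deletion of each row and each column that lies in no block of $\mathcal X^*$. No candidate and no deletion lowers the cost. Hence the changes caused by all these moves sum to at least $-16N_t/q$.

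Every column takes part in exactly one of these moves, so the label costs contribute $\mathrm{lab}(\mathcal X^*)-\mathrm{lab}(\mathcal X)$. Let $x^*$ be the matrix of $\mathcal X^*$. A position $(i,v)$ is affected by one move if $i$ and $v$ are in the same block of $\mathcal X^*$, and by two moves otherwise. Each of them sets the entry to $x^*_{iv}$. So the position contributes at most $2|a_{iv}-x^*_{iv}|-|a_{iv}-x_{iv}|$. Altogether,
$$-16N_t/q\le2\,\mathrm{sw}(\mathcal X^*)-\mathrm{sw}(\mathcal X)+\mathrm{lab}(\mathcal X^*)-\mathrm{lab}(\mathcal X),$$
as required. □

**Theorem 3.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial algorithm that, given any 0/1-matrix $A$ with $N$ ones, finds a C1P matrix differing from $A$ in at most $5000\,\mathrm{opt}(A)+\varepsilon N$ entries.*

**Proof.** Choose $q\ge\max(20,6000/\varepsilon)$. Form the levels, compute $Z$, and apply Lemma 8 to every level. A faulty position either lies in $Z$ or is counted in the cost of some layout. By Lemmas 6–8 the number of faulty positions is at most
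$$80D+2\cdot104D+256D+16N/q=544D+16N/q .$$
Now apply Theorem 1 and restore the deleted rows as zero rows. Since $D\le\mathrm{opt}(A)+N/q$, the number of switches is at most
$$N/q+9(544D+16N/q)\le4896\,\mathrm{opt}(A)+5041N/q .\qquad\square$$

**Corollary 2.** *For every fixed $\varepsilon>0$, the consecutive ones problem restricted to matrices with $\mathrm{opt}(A)\ge\varepsilon N$ can be approximated in polynomial time within the factor 5001.*

The factor improves when the rows have comparable lengths.

**Theorem 4.** *Fix $\varepsilon>0$ and $\kappa\ge1$. If the lengths of any two nonzero rows of $A$ differ by a factor of at most $\kappa$, then a C1P matrix at distance at most $2\,\mathrm{opt}(A)+\varepsilon N$ can be found in polynomial time.*

**Proof.** Choose $q\ge\max(20,\kappa,18/\varepsilon)$. The lengths lie in at most two consecutive ranges of Section 3. So no row is deleted, all rows have the same level $t$, and all label costs vanish. The classes of $\Pi_t$ and the intervals $J_i$ of Lemma 5 form a layout of simple blocks with cost $D$. Lemma 8 returns a layout, and hence a C1P matrix, of cost at most $2D+16N/q\le2\,\mathrm{opt}(A)+18N/q$. □

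The additive term does not make an approximation scheme possible. This follows from a known hardness result.

**Theorem 5.** *Unless P = NP, there is an $\varepsilon>0$ such that no polynomial algorithm always achieves distance $(1+\varepsilon)\mathrm{opt}(A)+\varepsilon N$, even if every row has exactly two ones.*

**Proof.** By [4,15] there are constants $b$ and $\gamma>0$ such that the travelling salesman problem with distances one and two is NP-hard to approximate within $1+\gamma$, even if the edges of length one form a graph $G$ of maximum degree at most $b$.

Let $G$ have $n$ vertices and let $A$ be its edge-vertex incidence matrix, so $N\le bn$. For an order of the vertices let $f$ be the number of edges of $G$ joining consecutive vertices, and let $f^*$ be the maximum of $f$. The row of every other edge needs exactly one switch, so $\mathrm{opt}(A)=m-f^*$.

The assumed algorithm would give an order with $f\ge f^*-2\varepsilon bn$, and hence a tour of length at most $2n-f^*+2\varepsilon bn$. Every tour has length at least $\max(n,2n-f^*-1)$. For $\varepsilon<\gamma/(4b)$ and large $n$ this is an approximation within $1+\gamma$. □

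## 6. Concluding remarks

We have not optimized the constants. The exponent in the running time of Theorem 3 is $(2/\varepsilon)^{O(1/\varepsilon)}$ for $\varepsilon\le1$, so the algorithm is of theoretical interest only. For switching costs between 1 and $W$, the same algorithm gives cost at most $5000W$ times the weighted optimum plus $\varepsilon WN$.

The main question left open is whether the term $\varepsilon N$ in Theorem 3 can be removed. Theorem 1 has no such term. It arises when rows are deleted between levels, cut at the borders of blocks, or rounded to cells, and in the sampling step. In Corollary 1 an additive term is necessary by Example 1, but we do not know whether the factor $1/\delta$ can be replaced by an absolute constant.
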